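\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The statistical price of single-output weak learners\\ in conditional density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel gradient boosting estimates a conditional distribution by calling a single-output weak learner once per iteration. We determine how much accuracy this restriction costs in a model with $n$ observations and $d$ independent binary covariates. One covariate changes the conditional density by a function of Sobolev smoothness $s>1/2$, and $\log d\le n^{1-c}$ for some $c>0$. Consider all adaptive procedures that access the covariates through $T$ calls to a single-output stump learner, where $T\to\infty$, $T\le d$ and $\log T=n^{o(1)}$. We prove that their minimax integrated squared error is asymptotic to an explicit constant times $(\rho/n)^{2s/(2s+1)}$, with $\rho=\max\{\log d/\log T-1,\,s/(s+1)\}$. When $d$ is polynomial in $n$, Pinsker's efficiency bound is therefore attainable exactly when $T\ge d^{(s+1)/(2s+1)-o(1)}$. We then consider procedures that choose each tree split from the gradient of one quantile level, as the implemented algorithm does. If $d\ge n$ and at most $\min\{d^{1/4},(n/\log d)^{s/(s+1)}\}$ splits are searched, their worst-case error is at least of order $(\log d/n)^{s/(s+1)}$. This order is attained with about $(n/\log d)^{1/(2s+2)}$ splits, and it is polynomially worse than what a single multi-output split achieves. The main tool is a comparison inequality for unions of halfspaces on the discrete cube.
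\end{abstract}

\section{Introduction}

A conditional density describes how the covariates affect the whole shape of a response, including features that no single mean or quantile reveals. A convenient way of estimating it is to reduce the task to many scalar regressions, for which fast learners with built-in variable selection already exist.

Parallel gradient boosting (PGB), introduced by \citet{chapelle}, is a particularly economical reduction of this kind. At each iteration it projects the gradients of a multi-output loss on one direction, fits one scalar base model to the result, and updates all outputs with that model. Its authors prove that, for smooth convex separable losses and under a compactness condition, it reaches the same training risk as multi-output boosting. In this sense a single-output weak learner can replace a multi-output one. They then build a conditional density estimator from quantile regressions, and report good integrated squared errors in the presence of irrelevant covariates. They leave convergence rates open, and compare rules for choosing the direction only by experiment.

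Equal training risks do not imply equal statistical accuracy. A multi-output learner ranks a covariate by adding up the evidence from all outputs. A single-output learner sees one projection of this evidence and reports only the winner. A relevant covariate can lose every one of these contests while being easy to identify from the combined evidence. One may hope to repair this with better directions, more iterations or better post-processing. This paper determines how far such repairs can go.

\paragraph{Contributions.}
We work in a model with $d$ independent binary covariates, only one of which is relevant, so that every conditional quantile is a stump. The conditional densities have smoothness $s>1/2$, and $\log d\le n^{1-c}$. Our first result gives the minimax risk, with its exact constant, over all procedures making $T$ single-output calls. It holds for $T\to\infty$ with $T\le d$ and $\log T=n^{o(1)}$. The lower bound allows arbitrary adaptive pseudo-residuals, and it is attained by nonadaptive random projections with suitable weights. Our second result concerns splits chosen from a single quantile level. For $d\ge n$, and within the budget shown in Table~\ref{tab}, these lose a power of $n$ even when $d$ is polynomial in $n$. This applies to the estimator of \citet{chapelle} for every quantile grid, shrinkage parameter and smoothing bandwidth.

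\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Type of call} & \textbf{Number of calls} & \textbf{Order of the risk}\\ \hline
Multi-output & $1$ & at most $n^{-\frac{2s}{2s+1}}+\frac{\log d}{n}$\\ \hline
Single-output & $T\to\infty$, $T\le d$, $\log T=n^{o(1)}$ & $\big(\frac{\log d}{n\log T}\big)^{\frac{2s}{2s+1}}$\\ \hline
Single-quantile ($d\ge n$) & $\big(\frac{n}{\log d}\big)^{\frac1{2s+2}}\le T\le\min\big\{d^{\frac14},\big(\frac{n}{\log d}\big)^{\frac{s}{s+1}}\big\}$ & $\big(\frac{\log d}{n}\big)^{\frac{2s}{2s+2}}$\\ \hline
\end{tabular}
\caption{Minimax integrated squared error under Assumptions~\ref{a:model} and~\ref{a:growth}.}
\label{tab}
\end{table}

\paragraph{Organization of this paper.}
Section~\ref{s:back} defines the model and reviews earlier work. Section~\ref{s:single} treats general single-output calls, and Section~\ref{s:quant} treats single-quantile calls. Section~\ref{s:disc} discusses the scope of the results. The proofs are in Appendix~\ref{s:proofs}.

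\section{Background}\label{s:back}

\subsection{Problem formulation}

Let $\phi_k(y)=\sqrt2\cos(\pi ky)$ on $[0,1]$. For $s>1/2$ and $Q>0$, let
\[
\mathcal W=\Big\{\psi=\sum_{k\ge1}\theta_k\phi_k:\ \sum_{k\ge1}k^{2s}\theta_k^2\le Q,\ \|\psi\|_\infty\le1\Big\}.
\]
Norms without a subscript are Euclidean, $L^2$ or operator norms.

\begin{assumption}[One relevant covariate]\label{a:model}
The data $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of $(X,Y)$. The vector $X$ is uniform on $\{-1,1\}^d$, and the density of $Y$ given $X=x$ is
\[
f_{j,\psi}(y\mid x)=1+x_j\psi(y),\qquad y\in[0,1],
\]
for some unknown $j\in\{1,\dots,d\}$ and $\psi\in\mathcal W$.
\end{assumption}

\begin{assumption}[Growth of the dimension]\label{a:growth}
As $n\to\infty$, the parameters $s$ and $Q$ are fixed, $d\ge2$, and $\log d\le n^{1-c}$ for some fixed $c>0$.
\end{assumption}

Under Assumption~\ref{a:model}, $Y$ is uniform and $\E[X_j\mid Y]=\psi(Y)$. The other covariates are fair signs independent of $(X_j,Y)$. As in the simulations of \citet{chapelle}, the loss is the integrated squared error
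\[
\ISE(\hat f)=\E_X\int\big(\hat f(y\mid X)-f_{j,\psi}(y\mid X)\big)^2dy .
\]
The \emph{maximal risk} of $\hat f$ is $\sup_{j,\psi}\E\,\ISE(\hat f)$.

Let $z_l=(x_{1l},\dots,x_{nl})$ be the column of values of covariate $l$. A \emph{call} specifies a score $S:\{-1,1\}^n\to\R$ and a nonempty set of eligible covariates, by default all of them. It returns the eligible index $l$ that maximizes $S(z_l)$, together with the whole column $z_l$. Ties go to the smallest index. A \emph{procedure with $T$ calls} sees $y_1,\dots,y_n$ and an independent random seed, makes at most $T$ adaptive calls, and outputs any measurable function of what it has seen. Its computing time is unrestricted.

A call is \emph{single-output} if $S(z)=|\ip az|$ for some $a\in\R^n$. This is the single-output weak learner of \citet[Equation~(5)]{chapelle} for the stumps $x\mapsto\pm x_l$, with pseudo-residuals $a$. Hence $T$ iterations of PGB with these stumps form a procedure with $T$ single-output calls, whatever the loss, the directions and the step sizes. Subsampling of observations or covariates is allowed, as is any refitting on the returned columns. With $T=d$ calls, a procedure can read all the data.

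\subsection{Related works}

\paragraph{Regression-based estimation of conditional densities.}
FlexCode \citep{izbicki} regresses each coefficient of an orthogonal series separately. Random projections of the gradients were used in tree boosting by \citet{joly} and \citet{iosipoi} before PGB. Other tree methods score a split using many functionals at once \citep{pospisil,cevid,gao}. These last methods make multi-output calls, and our lower bounds on calls do not apply to them.

\paragraph{Statistical limits of restricted learners.}
The closest result we know is that of \citet{okoroafor}. It shows that, for a range of VC dimensions, multicalibration with polynomially many calls to a weighted empirical risk minimizer needs polynomially more samples than with unrestricted computation. The bound is tight up to polylogarithmic factors, and uses a specially constructed class and oracle. We obtain a separation of the same nature for conditional densities, with independent irrelevant covariates as the only obstacle, and we determine the dependence on the number of calls up to a factor $1+o(1)$. For particular algorithms, \citet{lounici} show that the Lasso pays a logarithmic factor that the group Lasso can avoid in multi-task regression. \citet{tan} prove lower bounds for greedy trees on binary covariates by showing that relevant covariates are rarely selected, which is also our general strategy. The low power of statistics based on distribution functions against oscillating alternatives is classical in nonparametric testing \citep[see][]{ingster}, and it underlies Section~\ref{s:quant}.

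\paragraph{Unions of halfspaces.}
An argument of Nazarov bounds the Gaussian surface area of a polytope with $N$ facets by $O(\sqrt{\log N})$ \citep{nazarov,klivans}. Analogues on the cube are due to \citet{kane} and \citet{odonnell}. Lemma~\ref{l:naz} below is an inequality of this family with a relative error, which makes it usable far in the tail.

\section{Estimation with single-output calls}\label{s:single}

\subsection{A benchmark}

For $\rho>0$, define
\[
M_n(\rho)=\Big(\frac{(2s+1)Qn}{\rho}\Big)^{\frac1{2s+1}},\qquad
R_n(\rho)=\frac{\rho M_n(\rho)}n=\big((2s+1)Q\big)^{\frac1{2s+1}}\Big(\frac\rho n\Big)^{\frac{2s}{2s+1}},
\]
and let $\rho_\star=s/(s+1)$. The quantity $R_n(\rho_\star)$ is the bound of \citet{pinsker}. The next statement follows from standard arguments and serves as a point of comparison.

\begin{proposition}[Benchmark]\label{p:bench}
Suppose that Assumptions~\ref{a:model} and~\ref{a:growth} hold.
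\begin{enumerate}
\item[(a)] Every estimator has maximal risk at least $(1-o(1))R_n(\rho_\star)$. If $\log d=o(n^{1/(2s+1)})$, an estimator using all the data has maximal risk $(1+o(1))R_n(\rho_\star)$.
\item[(b)] Let $M=\lceil n^{1/(2s+1)}\rceil$. One call with the score $S(z)=\sum_{k\le M}\big(\sum_{i\le n/2}\phi_k(y_i)z_i\big)^2$ suffices for a maximal risk $O(n^{-2s/(2s+1)}+n^{-1}\log d)$.
\end{enumerate}
\end{proposition}

The call in (b) is the joint optimization over the base model and the direction in \citet[Equation~(7)]{chapelle}, applied to the targets $\phi_1(Y),\dots,\phi_M(Y)$. It is the step that PGB is designed to avoid.

\subsection{The exact minimax risk}

\begin{theorem}[Minimax risk with single-output calls]\label{t:main}
Suppose that Assumptions~\ref{a:model} and~\ref{a:growth} hold, and that $T\to\infty$, $T\le d$ and $\log T=n^{o(1)}$. Let
\begin{equation}\label{e:rho}
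\rho=\max\Big\{\frac{\log d}{\log T}-1,\ \frac{s}{s+1}\Big\}.
\end{equation}
The infimum of the maximal risk over all procedures with $T$ single-output calls is $(1+o(1))R_n(\rho)$.
\end{theorem}

Two regimes are worth separating. If $\log d=n^{o(1)}$, the unrestricted minimax risk is attainable if and only if
\[
T\ge d^{\frac{s+1}{2s+1}-o(1)}.
\]
In this regime, coming within a constant factor of it already requires a positive power of $d$. If instead $\log d=n^{a}$ with $0<a<1/(2s+1)$, every procedure with polynomially many calls loses a factor $n^{2sa/(2s+1)-o(1)}$. In both regimes one multi-output call achieves the optimal rate.

The lower bound extends to regression trees grown from the root. Say that a call is a \emph{least-squares split} if its score is the decrease in the residual sum of squares when a chosen subset of the observations, with chosen real targets, is split according to $z$.

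\begin{corollary}[Least-squares splits]\label{c:cart}
Under the assumptions of Theorem~\ref{t:main}, every procedure with $T$ least-squares splits has maximal risk at least $(1-o(1))R_n(\rho')$, where $\rho'$ is given by \eqref{e:rho} with $(n+1)T$ in place of $T$.
\end{corollary}

The lower bound rests on the following observation. The values of the relevant column that would ever be returned form a union of $2T$ halfspaces, whose uniform measure is at most $T/d$ on average. Under a Gaussian prior on $\psi$, this column has variance at most about $1+\rho$ in every direction. We prove that such a column can hit a union of $N$ halfspaces with constant probability only if the union has uniform measure at least about $N^{-\rho}$ (Lemma~\ref{l:poly}). Treating the halfspaces one at a time would lose a factor $N$, and with it the constant and the threshold above.

\subsection{An optimal procedure}\label{s:proc}

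Set aside a small fraction of the data, and let $n_1$ observations remain. With $M=M_{n_1}(\rho)$, define weights
\begin{equation}\label{e:weights}
\lambda_k=\bar\lambda\,\big(1-(k/M)^{2s}\big)_+,\qquad \sum_{k\ge1}\lambda_k=1 .
\end{equation}
For each of the $T$ calls, draw fresh independent standard Gaussian variables $\xi_k$ and use
\begin{equation}\label{e:query}
a_i=n_1^{-1/2}\sum_k\sqrt{\lambda_k}\,\xi_k\,\phi_k(y_i)\quad(i\le n_1),\qquad a_i=0\quad(i>n_1).
\end{equation}
Fit Pinsker's linear estimator to each returned covariate. Finally, use the remaining data to choose among these fits and the constant density.

Up to scale, \eqref{e:query} is the gradient at $g=0$ of the separable loss $\sum_k(\sqrt{\lambda_k}\phi_k(y)-g_k)^2$, projected on a uniformly random direction. So, for the right loss, the directions of the \texttt{Unif-sphere} strategy of \citet[Appendix~B]{chapelle} are asymptotically minimax for screening covariates in this model. Adaptive directions cannot improve the constant.

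\section{Splits chosen from one quantile level}\label{s:quant}

The density estimator of \citet{chapelle} uses much more special calls. Its pseudo-residuals at level $\tau$ are $\one\{y_i<g(x_i)\}-\tau$, where $g$ is the current fit for that level. We now define a class of procedures that contains it.

A \emph{single-quantile procedure} first draws, independently of the data, a list of at most $d$ subsets of $\{1,\dots,n\}$. It maintains a collection of \emph{nodes}, which initially consists of $\{-1,1\}^d$ alone. For each call it chooses a subset $I$ from the list, a node $\mathcal C$, and a linear combination $g$ of the indicators of existing nodes. These define
\begin{equation}\label{e:sets}
A_1=\{i\in I: x_i\in\mathcal C,\ y_i<g(x_i)\},\qquad A_0=\{i\in I: x_i\in\mathcal C,\ y_i\ge g(x_i)\}.
\end{equation}
The score may be any function of the pair $(\sum_{i\in A_0}z_i,\sum_{i\in A_1}z_i)$. If the call returns $l$, the two sets $\mathcal C\cap\{x_l=\pm1\}$ become nodes. All these choices may be adaptive.

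For pinball pseudo-residuals, both the least-squares gain of a split and the sizes of its leaves are functions of this pair. The estimator of \citet{chapelle} is therefore a single-quantile procedure, where $T$ counts all split searches, including those made in cross-validation. Its line search, early stopping, isotonic regression and smoothing use only the labels and the returned columns. The class also contains the other strategies in that paper that use the canonical basis, as well as separate boosting of each quantile.

\begin{theorem}[Minimax rate with single-quantile calls]\label{t:quant}
Suppose that Assumptions~\ref{a:model} and~\ref{a:growth} hold and that $d\ge n$. There are constants $c_1,C_1>0$, depending only on $s$ and $Q$, such that the following holds for all large $n$.
\begin{enumerate}
\item[(a)] Every single-quantile procedure with $T\le d^{1/4}$ calls has maximal risk at least
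\[
c_1\min\Big\{\Big(\frac{\log d}{n}\Big)^{\frac{s}{s+1}},\ \frac1T\Big\}.
\]
\item[(b)] Some single-quantile procedure with at most $(n/\log d)^{1/(2s+2)}$ calls has maximal risk at most $C_1(n^{-1}\log d)^{s/(s+1)}$.
\end{enumerate}
\end{theorem}

For example, take $s=2$ and $d=n^3$. With up to $(n/\log d)^{2/3}$ split searches, quantile PGB has maximal risk at least of order $(\log n/n)^{2/3}$. The procedure of Section~\ref{s:proc} attains the order $n^{-4/5}$ with $n^{\varepsilon}$ single-output calls, for any fixed $\varepsilon\in(0,1)$.

\section{Discussion}\label{s:disc}

Our results separate two costs of the design of PGB. The first comes from using a single-output learner at all. It is of order $(\log d/\log T)^{2s/(2s+1)}$, and no choice of loss, direction or step size removes it. The second comes from choosing each split with one quantile level. It is polynomial in $n$ even in polynomial dimension, and it can be removed by changing the pseudo-residuals.

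The lower bounds concern the information obtained from calls, and not running time. A modified tree learner that adds up the scores of $M$ outputs before choosing a covariate escapes them, at $M$ times the cost per split. They also concern densities. The perturbation used for Theorem~\ref{t:quant} moves the quantiles very little, and we make no claim about the continuous ranked probability score.

The lower bounds remain valid in every model that contains ours. The matching upper bounds are proved only for one relevant binary covariate, with $s$ and $Q$ known. We do not claim that quantile PGB attains the rate of Theorem~\ref{t:quant}(b). Its behavior beyond the budget of Table~\ref{tab} is also open, as is the exact constant for learners with a small number of outputs.

\appendix
\section{Proofs of theoretical results}\label{s:proofs}

The constants $C,c'>0$ may change from line to line. They depend only on $s$, $Q$, $c$ and on parameters that are held fixed as $n\to\infty$.

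We use the following fact several times. Let $\hat G=(n^{-1}\sum_i\phi_k(y_i)\phi_l(y_i))_{k,l\le M}$, where $M=O(n^{1/(2s+1)})$. Hoeffding's inequality, applied to each entry, shows that with probability at least $1-1/n$,
\begin{equation}\label{e:gram}
\|\hat G-I\|\le CM\sqrt{n^{-1}\log n}=o(1).
\end{equation}
The last step uses $s>1/2$.

\subsection{Proof of Proposition~\ref{p:bench}}

\begin{lemma}[From screening to estimation]\label{l:select}
Fix $\varepsilon\in(0,1/2]$ and let $n_1=\lfloor(1-\varepsilon)n\rfloor$. Let $\mathcal J$ be a set of at most $K\ge1$ indices, determined by the first $n_1$ observations and the seed. There is an estimator, using only the labels and the columns in $\mathcal J$, such that uniformly in $j$ and $\psi\in\mathcal W$,
\[
\E\,\ISE(\hat f)\le(1+\varepsilon)\min\Big\{\|\psi\|^2,\ (1+o(1))R_{n_1}(\rho_\star)+\|\psi\|^2\,\Pb(j\notin\mathcal J)\Big\}+\frac{C\log(K+1)}{n}.
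\]
\end{lemma}

\begin{proof}
Let $M=M_{n_1}(\rho_\star)$ and $\hat\theta_{lk}=n_1^{-1}\sum_{i\le n_1}x_{il}\phi_k(y_i)$. Let $\hat\psi_l$ be the function $\sum_k(1-(k/M)^s)_+\hat\theta_{lk}\phi_k$, truncated to $[-1,1]$. Since $\hat\theta_{jk}$ has mean $\theta_k$ and variance at most $1/n_1$,
\[
\E\|\hat\psi_j-\psi\|^2\le QM^{-2s}+\frac M{n_1}\int_0^1(1-u^s)^2du=R_{n_1}(\rho_\star).
\]
Take as candidates the constant $1$ and the functions $1+x_l\hat\psi_l(y)$ for $l\in\mathcal J$. The expected loss of the best candidate $f^*$ is at most the minimum in the statement.

Let $\hat f$ minimize $\|f\|^2-2P'f$ over the candidates, where $P'$ is the empirical mean over the last $n-n_1$ observations. Writing $P$ for the true mean, we have
\[
\ISE(\hat f)\le\ISE(f^*)+2(P'-P)(\hat f-f^*).
\]
Condition on the first $n_1$ observations and the seed. For each candidate, $f-f^*$ is bounded by $2$ and has variance at most $2\|f-f^*\|^2\le4(\ISE(f)+\ISE(f^*))$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-v}$ all candidates satisfy
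\[
2(P'-P)(f-f^*)\le\frac\varepsilon3\big(\ISE(f)+\ISE(f^*)\big)+\frac{C(\log(K+1)+v)}{n}.
\]
Rearranging and integrating over $v$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bench}]
(a) For the upper bound, take $\mathcal J=\{1,\dots,d\}$ in Lemma~\ref{l:select}, and let $\varepsilon\to0$ after $n\to\infty$.

For the lower bound we use the van Trees inequality \citep{gill}. If a scalar parameter has a smooth compactly supported prior with Fisher information $I_0$, and the model has Fisher information at most $I_1$, the Bayes quadratic risk is at least $1/(I_0+I_1)$.

Fix $j$ and a small $\delta>0$. Let $M=M_n(\rho_\star)$, $R=R_n(\rho_\star)$ and $v_k=((M/k)^s-1)/n$ for $k<M$. Riemann sums give $\sum k^{2s}v_k\to Q$ and $\sum v_k/(1+nv_k)\sim R$. For $\delta M\le k<M$ let $\theta_k=\sqrt{(1-\delta)v_k}\,\xi_k$, and set the other coefficients to zero. Here the $\xi_k$ are independent, with a common smooth compactly supported density of second moment $1$ and Fisher information at most $1+\delta$.

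On the support of this prior, $\|\psi\|^2\le CR$ and $\|\psi\|_\infty\le CM/\sqrt n\to0$. The Fisher information for $\theta_k$ is thus $n\int\phi_k^2/(1-\psi^2)=(1+o(1))n$. By Bessel's inequality, an estimator of $f_{j,\psi}$ yields estimators of the $\theta_k$ with no larger total loss. Applying van Trees to each coordinate gives a Bayes risk of at least $(1-O(\delta)-o(1))R$. We may truncate each estimated coordinate to the range of the prior, so that the loss is always $O(R)$. By Chebyshev's inequality, $\psi\in\mathcal W$ with probability tending to one, and the complementary event contributes $o(R)$. Let $\delta\to0$.

(b) Let $n_1=\lfloor n/2\rfloor$. The call maximizes the norm of $\hat\theta_l=(\hat\theta_{lk})_{k\le M}$. Put $e_n^2=(M+\log d)/n$. On the event \eqref{e:gram} for the first $n_1$ labels, apply Hoeffding's inequality on a $1/2$-net of the sphere with at most $5^M$ points. It gives $\max_{l\ne j}\|\hat\theta_l\|\le Ce_n$ with probability at least $1-1/n$. Moreover, $\E\|\hat\theta_j-(\theta_k)_{k\le M}\|^2\le M/n_1$ and $\sum_{k>M}\theta_k^2\le Ce_n^2$. If $\|\psi\|$ exceeds a large multiple of $e_n$, Markov's inequality shows that $j$ is missed with probability at most $Ce_n^2/\|\psi\|^2+C/n$. Lemma~\ref{l:select} with $\varepsilon=1/2$ gives a risk $O(e_n^2)$.
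\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{t:main}}

Fix $\varepsilon\in(0,1/2]$ and let $n_1$ be as in Lemma~\ref{l:select}. Write $M=M_{n_1}(\rho)$ and $R=R_{n_1}(\rho)$. We have $\rho>1/3$, $d\le T^{1+\rho}$ and $n^{c'}\le M\le Cn^{1/(2s+1)}$ for large $n$. In particular $\log T=o(nR)$. Let $\mathcal J$ be the set of indices returned by the calls \eqref{e:query}. By Lemma~\ref{l:select}, and because $\varepsilon$ is arbitrary, it suffices to show that
\begin{equation}\label{e:miss}
\Pb(j\notin\mathcal J)=o(1/\kappa)\quad\text{uniformly over $\psi\in\mathcal W$ with }\kappa:=\|\psi\|^2/R\ge1+\varepsilon .
\end{equation}
Since $\kappa\le1/R=o(n)$, events of probability $O(1/n)$ can be ignored. Define $\gamma>1$ by $\gamma^4=(1+\kappa\rho)/(1+\rho)$. Then $\gamma\ge\gamma_0:=(1+\varepsilon/4)^{1/4}$ and $\kappa\le4\gamma^4$.

\emph{The relevant column.} Given the data, the values $\ip a{z_j}$ in the $T$ calls are independent centered Gaussian variables, with variance $v=n_1\sum_k\lambda_k\hat\theta_{jk}^2$. In \eqref{e:weights} we have $\bar\lambda\sim(2s+1)/(2sM)$, and $QM^{-2s}=R/(2s+1)$. Therefore
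\[
A:=n_1\sum_k\lambda_k\theta_k^2\ \ge\ n_1\bar\lambda\big(\|\psi\|^2-QM^{-2s}\big)\ \ge\ (1-o(1))\kappa\rho .
\]
Let $e_k=\sqrt{n_1}(\hat\theta_{jk}-\theta_k)$, so that $v=A+2\sqrt{n_1}\sum\lambda_k\theta_ke_k+\sum\lambda_ke_k^2$. The vector $e$ has covariance $I-\theta\theta^\top\preceq I$. The middle term is thus centered, with variance at most $4\bar\lambda A$. The last term has mean at least $1-\bar\lambda$. Expanding it as a double sum over the observations bounds its variance by $2\sum\lambda_k^2+C/n=o(1)$. Chebyshev's inequality now gives
\[
v\ge\gamma^{-1}(1+\kappa\rho)=\gamma^3(1+\rho)\quad\text{with probability }1-o(1/\kappa).
\]
Let $u^2=2\gamma^2(1+\rho)\log T$. On this event, each call has $|\ip a{z_j}|>u$ with probability at least
\[
q=\Pb\big(|\mathcal N(0,1)|>\sqrt{2\gamma^{-1}\log T}\big).
\]
We have both $q\ge T^{-1/\gamma_0-o(1)}$ and $1-q\le\sqrt{2\gamma^{-1}\log T}$. Hence the probability that no call has this property is at most
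\[
(1-q)^T\le(2\gamma^{-1}\log T)^4\exp\big(-(T-8)T^{-1/\gamma_0-o(1)}\big)=o(\gamma^{-4}).
\]

\emph{The other columns.} By \eqref{e:gram} and Bernstein's inequality for $\sum\lambda_k\xi_k^2$, all calls satisfy $\|a\|^2\le\gamma_0$, except with probability $C/n+Te^{-c'M}=O(1/n)$. The first call with $|\ip a{z_j}|>u$ is determined independently of the other columns. By Hoeffding's inequality, one of them has a score of at least $u$ in that call with probability at most
\[
2d\,e^{-u^2/(2\gamma)}\le2T^{1-\gamma}=o(\gamma^{-4}),
\]
uniformly in $\gamma\ge\gamma_0$. This proves \eqref{e:miss}.\qed

\subsection{Proof of the lower bound in Theorem~\ref{t:main}}

Let $P_0$ be the uniform distribution on $\{-1,1\}^n$, with expectation $\E_0$. For a point $z$ of this cube, $z_i$ denotes its $i$-th coordinate and $z^i$ the point obtained by flipping that coordinate.

We draw the relevant index $J$ uniformly, and $\psi$ independently from a prior. Let $\mathcal G$ be generated by $J$, the labels, the seed and all columns except the $J$-th. The labels are uniform whatever $\psi$ is, so $\psi$ is independent of $\mathcal G$.

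\begin{lemma}[Deleting the relevant column]\label{l:delete}
For every procedure with $T$ calls, there are a $\mathcal G$-measurable output $\hat f_0$ and $\mathcal G$-measurable sets $U_1,\dots,U_T\subset\{-1,1\}^n$, with union $U$, such that:
\begin{enumerate}
\item[(i)] each $U_t$ is empty, the whole cube, or a superlevel set of the $t$-th score in the run that ignores covariate $J$;
\item[(ii)] the procedure outputs $\hat f_0$ whenever the $J$-th column is not in $U$;
\item[(iii)] $\E\,P_0(U)\le T/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the procedure, answering every call as if $J$ were not eligible, and let $\hat f_0$ be its output. If $J$ is the only eligible index in call $t$, stop there and set $U_t=\{-1,1\}^n$ and $\hat f_0=1$. Otherwise, let $U_t$ be the set of values of the $J$-th column that would have won call $t$. It is empty if $J$ is not eligible or if the call is not made. In the remaining case it is a strict or non-strict superlevel set, according to the tie-breaking rule.

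The true run agrees with this run until the first time that $J$ is returned. So $J$ is returned if and only if its column lies in $U$, which proves (ii). If that column were drawn from $P_0$, the data would be independent of $J$. As at most $T$ indices are returned, $J$ would be among them with probability at most $T/d$. This is (iii).
\end{proof}

Let $\hat\psi_0(y)=\E_X[X_J\hat f_0(y\mid X)]$. By orthogonal projection,
\begin{equation}\label{e:proj}
\ISE(\hat f_0)\ge\|\hat\psi_0-\psi\|^2 .
\end{equation}

We next study a union $U$ of $N\ge2$ halfspaces $\{z:\ip{a_m}z\ge u_m\}$ of the cube. Fix $\omega\in(n^{-1/2},1]$. Since the cube is finite, we may perturb the coefficients and thresholds so that no coefficient vanishes, without changing the sets. We then rescale each inequality so that $\sum_i\min\{a_{mi}^2,\omega^2\}=1$. Let $b_m$ be the unit vector obtained by truncating the coordinates of $a_m$ to $[-\omega,\omega]$. Call $i$ \emph{heavy} for $m$ if $|a_{mi}|>\omega$. There are at most $\omega^{-2}$ heavy coordinates for each $m$. Put
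\[
G(z)=\max_m\big(\ip{a_m}z-u_m\big),\qquad p(u)=P_0(G\ge u),\qquad w(u)=\sqrt{2\log(N/p(u))}.
\]
Thus $U=\{G\ge0\}$. We write $a(z)$ and $b(z)$ for the vectors of the first index attaining the maximum at $z$.

\begin{lemma}[The tail of $G$ cannot fall quickly]\label{l:naz}
If $p(u)>0$ and $h>0$, then
\[
p(u+h)\ge p(u)\big(1-(h+3\omega)\,w(u)\big).
\]
\end{lemma}

\begin{proof}
Let $0\le F\le1$ be a function on the cube with $\E_0F\le p\le1$, and let $v_1,\dots,v_N$ have norm at most one. Then
\begin{equation}\label{e:max}
\E_0\big[F\max_m\ip{v_m}z\big]\le p\sqrt{2\log(N/p)}.
\end{equation}
Indeed, if $p'=\E_0F>0$, Jensen's inequality gives $\exp(\lambda\E_0[F\max_m\ip{v_m}z]/p')\le Ne^{\lambda^2/2}/p'$ for every $\lambda>0$. Optimize over $\lambda$, and note that $p\sqrt{2\log(N/p)}$ increases on $(0,1]$.

Now take $F(z)=\min\{(G(z)-u)_+,\,h+2\omega\}$. Adding the optimality inequalities at $z$ and $z^i$ gives $\ip{a(z)-a(z^i)}{z-z^i}\ge0$, that is, $a_i(z)z_i\ge a_i(z^i)z_i$. Truncation is odd and nondecreasing, so $b_i(z)z_i\ge b_i(z^i)z_i$. Taking positive parts and exchanging $z$ with $z^i$,
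\[
\E_0\big[F(z)\,(b_i(z)z_i)_+\big]\ge\E_0\big[F(z^i)\,(b_i(z)z_i)_-\big].
\]
Summing over $i$ yields
\[
\E_0\big[F(z)\ip{b(z)}z\big]\ge\E_0\sum_i(b_i(z)z_i)_-\big(F(z^i)-F(z)\big).
\]
If $b_i(z)z_i<0$, then $G(z^i)\ge G(z)+2|b_i(z)|$. In that case $F(z^i)-F(z)$ is nonnegative, and it is at least $2|b_i(z)|$ on the event $E=\{u\le G<u+h\}$. Since $2\sum_i(b_iz_i)_-^2=1-\sum_ib_i|b_i|z_i$, we obtain
\[
P_0(E)\le\E_0\big[F(z)\ip{b(z)}z\big]+\E_0\Big[\one_E\sum_ib_i(z)|b_i(z)|z_i\Big].
\]
The vectors $(b_{mi}|b_{mi}|)_i$ have norm at most $\omega$. By \eqref{e:max}, the two terms are at most $(h+2\omega)p(u)w(u)$ and $\omega p(u)w(u)$. Finally, $P_0(E)=p(u)-p(u+h)$.
\end{proof}

A Gaussian prior is unbounded, so we pass it through a link function. For each $\delta\in(0,1)$ there are $v_0>0$ and a smooth odd function $\zeta:\R\to(-1,1)$ such that
\begin{equation}\label{e:link}
\zeta(v)=v\ \text{ for }|v|\le v_0,\qquad 0\le\zeta'\le2,\qquad -\big(\log(1\pm\zeta)\big)''\le1+\delta .
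\end{equation}
To construct it, note that $-(\log(1\pm\tanh))''\le1$. Take $\zeta(v)=\tanh v+(v-\tanh v)\chi(v/v_0)$, where $\chi$ is smooth, even, supported in $[-2,2]$ and equal to one on $[-1,1]$. The added term is $O(v_0)$ in $C^2$ norm, so \eqref{e:link} holds for small $v_0$.

\begin{lemma}[Comparison inequality for unions of halfspaces]\label{l:poly}
Fix $\delta\in(0,1)$, $\zeta$ as in \eqref{e:link}, and $c_2,p_0>0$. As $n\to\infty$, suppose that $N\to\infty$, $\log N=n^{o(1)}$ and $(1+r)\log N=o(n)$. Let $B$ be a matrix with $n$ rows, each of norm at most $n^{-c_2}$, and with $\|B\|^2\le r$. Let $\nu=B\xi$, where $\xi$ is standard Gaussian. Given $\xi$, let $z$ consist of independent signs with means $\zeta(\nu_i)$. If $U$ is a union of $N$ halfspaces and $\Pb(z\in U)\ge p_0$, then
\[
\log\frac{N}{P_0(U)}\le(1+o(1))\big(1+(1+\delta)r\big)\log N .
\]
\end{lemma}

\begin{proof}
Let $\ell=\sqrt{2\log N}$ and $W=\ell\sqrt{1+(1+\delta)r}$. We must show that $w(0)\le(1+o(1))W$. Fix $\varepsilon\in(0,1/10]$, and let $h=\varepsilon/W$ and $\omega=\varepsilon h$. Then $n^{-1/2}<\omega\le1$ for large $n$. We claim that some $D\ge0$ satisfies
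\begin{equation}\label{e:goal}
w(-D)+D\le(1+o(1))W .
\end{equation}

This claim implies the lemma. When $w(u)\le2W$, we have $(h+3\omega)w(u)\le3\varepsilon$, and Lemma~\ref{l:naz} gives
\[
w(u+h)^2\le w(u)^2+\frac{2(h+3\omega)w(u)}{1-3\varepsilon},\qquad\text{so}\qquad w(u+h)\le w(u)+\frac{1+3\varepsilon}{1-3\varepsilon}\,h .
\]
Iterate this $\lceil D/h\rceil$ times, starting at $-D$. By \eqref{e:goal}, all the values stay below $(1+o(1))\frac{1+3\varepsilon}{1-3\varepsilon}W<2W$. As $w$ is nondecreasing, the same bound holds for $w(0)$. The value $w(0)$ does not depend on $\varepsilon$, so we may let $\varepsilon\to0$.

To prove \eqref{e:goal}, we pass to a subsequence along which $r\to\infty$ or $r$ is bounded.

\medskip
\emph{Case 1: $r\to\infty$.} With probability $1-o(1)$ we have $\|\nu\|_\infty\le\eta:=n^{-c_2/2}\le v_0$. On this event, form $z'$ from $z$ by independently flipping each coordinate such that $\nu_iz_i>0$, with probability $|\nu_i|/(1+|\nu_i|)$. Given $\xi$, the vector $z'$ has law $P_0$. The differences $z_i-z_i'$ are independent, have means $\nu_i$, and each lies in an interval of length two.

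Let $b_m^\circ$ be $b_m$ with its heavy coordinates set to zero. The variable $\ip{b_m^\circ}\nu$ is centered Gaussian with variance at most $r$. The Gaussian tail bound and Hoeffding's inequality show that, with probability $1-o(1)$,
\[
\max_m\ip{b_m^\circ}{z-z'}\le D:=(\sqrt r+2)\ell .
\]
Condition on $(\xi,z)$, and let $m$ attain $G(z)$. With probability at least $e^{-\eta/\omega^2}$, no heavy coordinate of $m$ is flipped. This event is independent of $\ip{b_m^\circ}{z-z'}$, and on it $G(z')\ge G(z)-\ip{b_m^\circ}{z-z'}$. Hence $p(-D)\ge(p_0-o(1))e^{-\eta/\omega^2}$, and
\[
w(-D)^2\le\ell^2+O(1)+2\eta W^2/\varepsilon^4=o(W^2).
\]
Since $D\le(1+o(1))W$, this proves \eqref{e:goal}.

\medskip
\emph{Case 2: $r$ is bounded.} For $t\in[0,1]$, let $\E_t$ refer to the joint law of $(\xi,z)$ in which the conditional means are $\mu_i=\zeta(t\nu_i)$. We first show that the posterior mean of $\nu$ fluctuates less than $\nu$ itself.

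The posterior density of $\xi$ given $z$ is $e^{-\mathcal V}$, where $\nabla^2\mathcal V\preceq H:=I+(1+\delta)t^2B^\top B$ by \eqref{e:link}. Integration by parts gives $\E_t[\nabla\mathcal V(\xi)\mid z]=0$. Let $\bar\xi=\E_t[\xi\mid z]$. For any vector $v$, translate the variable of integration by $H^{-1}v$ and apply Jensen's inequality:
\[
\E_t\big[e^{\ip v\xi}\mid z\big]=\E_t\big[e^{\ip v{\xi+H^{-1}v}-\mathcal V(\xi+H^{-1}v)+\mathcal V(\xi)}\mid z\big]\ge e^{\ip v{\bar\xi}+v^\top H^{-1}v/2}.
\]
Averaging over $z$ gives $\E_te^{\ip v{\bar\xi}}\le\exp(v^\top(I-H^{-1})v/2)$. Take $v$ proportional to $B^\top b_m$. Then $\ip{b_m}{B\bar\xi}$ is sub-Gaussian with variance factor
\[
\|B(I-H^{-1})B^\top\|\le\sigma(t)^2:=\frac{(1+\delta)t^2r^2}{1+(1+\delta)t^2r}.
\]
Integrating the union bound for the tail, we get
\begin{equation}\label{e:post}
\E_t\big(\max_m\ip{b_m}{B\bar\xi}-\ell\sigma(t)\big)_+\le\sigma(t)/\ell=o(1).
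\end{equation}

Let $F:\R\to[0,1]$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
\[
D(t)=\ell\int_t^1\sigma(t')\,dt',\qquad F_t(z)=F\big(G(z)+D(t)\big),\qquad\Phi(t)=\E_tF_t(z),
\]
and write $F_t'(z)=F'(G(z)+D(t))$. Direct integration gives $D(0)\le W-\ell$. Also $\Phi(1)\ge p_0$ and $\Phi(0)\le p(-D(0)-1)$. We will show that $\Phi'(t)\le o(1)$ uniformly in $t$. It then follows that $w(-D(0)-1)\le(1+o(1))\ell$, so that \eqref{e:goal} holds with $D=D(0)+1$.

Let $\dot\mu_i=\nu_i\zeta'(t\nu_i)$ and $q_i=(\dot\mu_iz_i)_+/(1+\mu_iz_i)$. As $\mu_i\dot\mu_i\ge0$, we have $0\le q_i\le2|\nu_i|$. Differentiating the product measure one coordinate at a time gives
\[
\Phi'(t)=\E_t\sum_iq_i\big(F_t(z)-F_t(z^i)\big)-\ell\sigma(t)\,\E_tF_t'(z).
\]
For every $i$,
\[
F_t(z)-F_t(z^i)\le2b_i(z)z_iF_t'(z)+C\,b_i(z)^2/\omega^2 .
\]
For a coordinate that is not heavy, this follows from $G(z^i)\ge G(z)-2b_i(z)z_i$ and Taylor's formula. For a heavy one it holds because $|b_i(z)|=\omega$, while $F$ and $F'$ are bounded. With $V_i=2q_iz_i$, we obtain
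\[
\Phi'(t)\le\E_t\big[F_t'(z)\big(\ip{b(z)}\nu-\ell\sigma(t)\big)\big]+C\,\E_t\max_m|\ip{b_m}{V-\nu}|+C\omega^{-2}\,\E\|\nu\|_\infty .
\]
In the first term we may replace $\nu$ by $B\bar\xi$, since the other factors depend only on $z$. That term is at most $o(1)$ by \eqref{e:post}. The third term is $o(1)$, because $\E\|\nu\|_\infty\le Cn^{-c_2}\sqrt{\log n}$ and $\omega^{-2}=n^{o(1)}$.

For the second term, condition on $\xi$. The $V_i$ are independent, have means $\dot\mu_i$, and satisfy $|V_i|\le4\|\nu\|_\infty$. Moreover $\|\dot\mu-\nu\|\le\|\nu\|\one\{\|\nu\|_\infty>v_0\}$. By Hoeffding's inequality, the second term is at most
\[
C\ell\,\E\|\nu\|_\infty+C\,\E\big[\|\nu\|\one\{\|\nu\|_\infty>v_0\}\big]=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:main}]
By Proposition~\ref{p:bench}(a), we may assume that $\rho=\log d/\log T-1\ge\rho_\star$. Fix $\delta\in(0,1/3)$. Let $M=\lfloor M_n(\rho)\rfloor$ and $R=R_n(\rho)$, so that $M\ge n^{c'}$ and $R=O(M^{-2s})$. Take
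\[
\psi=\sqrt{(1-3\delta)\rho/n}\ \sum_{k\le M}\xi_k\phi_k,\qquad\xi\sim\mathcal N(0,I_M),
\]
and draw the relevant column with means $\zeta(\psi(y_i))$. In probability,
\[
\sum_kk^{2s}\theta_k^2\to(1-3\delta)Q,\qquad\|\psi\|^2/R\to1-3\delta,\qquad\|\psi\|_\infty\le\sqrt{2M}\,\|\psi\|\to0 .
\]
So with probability tending to one, $\psi\in\mathcal W$ and $\|\psi\|_\infty\le v_0$. For such $\psi$ the data follow the model $f_{J,\psi}$ exactly.

Condition on $\mathcal G$. The set $U$ of Lemma~\ref{l:delete} is a union of $N=2T$ halfspaces. We have $(\psi(y_i))_i=B\xi$, where the rows of $B$ have squared norm at most $2R$, and $B^\top B=(1-3\delta)\rho\hat G$. By \eqref{e:gram}, Lemma~\ref{l:delete}(iii) and Markov's inequality, with probability tending to one,
\[
\|B\|^2\le r:=(1-2\delta)\rho\qquad\text{and}\qquad P_0(U)\le\frac{T\log T}{d}.
\]
On this event, $\log(N/P_0(U))\ge(1-o(1))(1+\rho)\log N$. On the other hand,
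\[
1+(1+\delta)r\le1+(1-\delta)\rho\le(1-\delta/4)(1+\rho),
\]
and $(1+r)\log N\le2\log d=o(n)$. If the conditional probability of hitting $U$ stayed above some $p_0>0$ along a sequence of such pairs $(B,U)$, Lemma~\ref{l:poly} would be contradicted. That probability therefore tends to zero uniformly, and the procedure outputs $\hat f_0$ with probability tending to one.

Let $e$ be a $\mathcal G$-measurable unit function whose span contains $\hat\psi_0$. By \eqref{e:proj}, $\ISE(\hat f_0)\ge\|\psi\|^2-\ip\psi e^2$. Since $\psi$ is independent of $\mathcal G$, we have $\E\ip\psi e^2\le\rho/n=o(R)$. Thus, with probability tending to one, the data follow the model and the loss is at least $(1-4\delta)R$. The maximal risk is at least $(1-4\delta-o(1))R$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Proof of Corollary~\ref{c:cart}}

Consider a split of a set $A$ of $m$ observations, with targets $a_i$ centered on $A$. Put $\Sigma_0=\sum_{i\in A}z_i$ and $\Sigma_1=\sum_{i\in A}a_iz_i$. The gain is $m\Sigma_1^2/(m^2-\Sigma_0^2)$, and it is zero if $|\Sigma_0|=m$. It exceeds $u\ge0$ exactly when $(\Sigma_0,\Sigma_1)$ lies outside the closed convex set $\{m\Sigma_1^2+u\Sigma_0^2\le um^2\}$, which contains $[-m,m]\times\{0\}$.

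For each of the $m+1$ values of $\Sigma_0$ and each sign of $\Sigma_1$, take the attainable outside point with the smallest $|\Sigma_1|$, if there is one. A halfplane that contains this point and avoids the convex set also contains the points with the same $\Sigma_0$, the same sign and larger $|\Sigma_1|$. On a finite set, every non-strict superlevel set is also a strict one. So every superlevel set of the gain is a union of at most $2(n+1)$ halfspaces. The preceding proof now applies with $(n+1)T$ in place of $T$.\qed

\subsection{Proof of Theorem~\ref{t:quant}}

In this subsection the constants depend only on $s$ and $Q$. The first lemma uses the Krawtchouk expansion and Cauchy's estimate, in the manner of \citet{roos}.

\begin{lemma}\label{l:chi}
Let $z_1,\dots,z_m$ be independent signs with means $\mu_i\in[-1/4,1/4]$. Let $L$ be the likelihood ratio of the law of $\sum_iz_i$ with respect to its law for fair signs. Then $\E_0L^2\le3\exp\big(8(\sum_i\mu_i)^2/m\big)$.
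\end{lemma}

\begin{proof}
Let $e_k$ be the $k$-th elementary symmetric polynomial. Averaging $\prod_i(1+\mu_iz_i)$ over permutations of $z$ gives $L=\sum_ke_k(\mu)e_k(z)/\binom mk$. By orthogonality, $\E_0L^2=\sum_ke_k(\mu)^2/\binom mk$.

Put $\Delta=|\sum_i\mu_i|/\sqrt m$. For complex $v$ with $|v|=t$, we have $\prod_i|1+\mu_iv|^2\le\exp(2t\sqrt m\,\Delta+t^2m/16)$. Apply Cauchy's estimate with $t^2=8k/m$, and use $\binom mk\ge(m/k)^k$. For $k\ge1$ this gives
\[
e_k(\mu)^2\Big/\binom mk\le8^{-k}\exp\big(2\sqrt{8k}\,\Delta+k/2\big)\le(e^{3/2}/8)^ke^{8\Delta^2}.
\]
The last bound also holds for $k=0$, and the geometric series sums to less than $3$.
\end{proof}

Fix a nonzero smooth $1$-periodic function $\chi$ that has mean zero, vanishes near the integers, and satisfies $|\chi|\le1$. For an integer $K\ge1$ and $\eta>0$, let
\begin{equation}\label{e:bump}
\psi_K(y)=\eta\,\chi(3Ky)\,\one\{1/3\le y\le2/3\}.
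\end{equation}

\begin{lemma}\label{l:vc}
Let $n,T\le d$, and consider the run of a single-quantile procedure that ignores covariate $J$. With probability at least $1-1/d$, every nonempty set $A$ of the form \eqref{e:sets} used in that run satisfies
\[
\frac1{|A|}\Big(\sum_{i\in A}\psi_K(y_i)\Big)^2\le C\eta^2\Big(\frac n{K^2}+T\log d\Big).
\]
\end{lemma}

\begin{proof}
Condition on $J$ and the seed. Each such $A$ consists of the observations of a listed subsample that fall in a set
\[
E=\{x\in\mathcal C,\ y<g(x)\}\quad\text{or}\quad E=\{x\in\mathcal C,\ y\ge g(x)\},
\]
where $\mathcal C$ and $g$ do not involve $x_J$. The integral of $\psi_K$ over an initial or final subinterval of $[0,1]$ vanishes unless the subinterval has length at least $1/3$. Its absolute value is always at most $\eta/(3K)$. Since $Y$ is uniform and independent of the covariates other than $J$,
\begin{equation}\label{e:mean}
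|\E[\psi_K(Y)\one_E]|\le\eta\,\Pb(E)/K .
\end{equation}

Let $\mathcal E$ consist of all possible sets $E$ and their intersections with $\{\pm\psi_K(y)>\eta u\}$ for $u\in[0,1]$. There are at most $((2T+1)d+1)^T$ possible collections of nodes. For each of them there are at most $2T+1$ choices of $\mathcal C$, and $g$ ranges over a space of dimension at most $T+1$. The corresponding sets $\{y<g(x)\}$ have VC dimension at most $T+2$. By Sauer's lemma, the shatter coefficient $\mathcal S$ of $\mathcal E$ on $2n$ points satisfies $\log\mathcal S\le CT\log d$.

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{boucheron}. Among $m\le n$ independent observations, let $n(E')$ be the number that fall in $E'$. With probability at least $1-\delta$, all $E'\in\mathcal E$ satisfy
\[
|n(E')-m\Pb(E')|\le2\sqrt{\max\{n(E'),m\Pb(E')\}\log(8\mathcal S/\delta)} .
\]
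Take $\delta=d^{-2}$ and a union bound over the listed subsamples. With $H=T\log d$, we get $|n(E')-m\Pb(E')|\le C(\sqrt{n(E')H}+H)$ for all of them. In particular $m\Pb(E)\le C(|A|+H)$. Now write
\[
\psi_K=\eta\int_0^1\big(\one\{\psi_K>\eta u\}-\one\{-\psi_K>\eta u\}\big)\,du .
\]
Together with \eqref{e:mean}, this gives
\[
\Big|\sum_{i\in A}\psi_K(y_i)\Big|\le C\eta\Big(\frac{|A|+H}K+\sqrt{|A|H}+H\Big).
\]
The lemma follows when $|A|\ge H$. When $|A|<H$, it follows from $|\psi_K|\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:quant}]
(a) In \eqref{e:bump}, take
\[
K=\big\lceil\max\{(n/\log d)^{1/(2s+2)},\,T^{1/(2s)}\}\big\rceil,\qquad\eta=c_3K^{-s},
\]
with a small constant $c_3\le1/4$. The function $\psi_K$ is smooth, has mean zero and vanishes near $0$ and $1$. For an integer $m\ge s$, integration by parts gives $\sum_k(\pi k)^{2m}\theta_k^2\le\|\psi_K^{(m)}\|^2\le C\eta^2K^{2m}$. By H\"older's inequality, $\sum_kk^{2s}\theta_k^2\le Cc_3^2$. We choose $c_3$ so small that $\pm\psi_K\in\mathcal W$, and that the bound in Lemma~\ref{l:vc} is at most $(\log d)/100$.

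Let the prior be uniform on $\{\psi_K,-\psi_K\}$. Condition on $\mathcal G$, on the event of Lemma~\ref{l:vc}. Each set $U_t$ in Lemma~\ref{l:delete} is determined by two sums over disjoint sets of coordinates, and these sums are independent. By Lemma~\ref{l:chi} and the Cauchy--Schwarz inequality, for either sign the relevant column lies in $U_t$ with probability at most $3d^{0.08}P_0(U)^{1/2}$. Sum over $t$ and use Lemma~\ref{l:delete}(iii). The output differs from $\hat f_0$ with probability at most
\[
1/d+3Td^{0.08}(T/d)^{1/2}\le1/d+3d^{-0.045}\to0 .
\]
For at least one of the two signs, $\|\hat\psi_0\mp\psi_K\|\ge\|\psi_K\|$, and the sign is independent of $\hat\psi_0$. By \eqref{e:proj}, the maximal risk is at least $(1/2-o(1))\|\psi_K\|^2$. As $\|\psi_K\|^2$ is a constant times $K^{-2s}$, this proves (a).

(b) Let $K=\lceil(n/\log d)^{1/(2s+2)}\rceil$, $n_1=\lfloor n/2\rfloor$ and $\Psi(y)=\int_0^y\psi$. For $l=1,\dots,K-1$, make a call on the first $n_1$ observations at the root, with $g=l/K$ and the score $|\sum_{i\in A_1}z_i|$. These sums have mean $n_1\Psi(l/K)$ for the relevant column, and mean zero for the others. By Hoeffding's inequality, with probability at least $1-1/d$ they are all within $C\sqrt{n\log d}$ of their means. So either $j$ is returned with probability at least $1-1/d$, or
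\begin{equation}\label{e:grid}
\max_l\Psi(l/K)^2\le Cn^{-1}\log d .
\end{equation}
In the first case, Lemma~\ref{l:select} gives a risk $O(n^{-2s/(2s+1)})$, which is smaller than required.

Suppose that \eqref{e:grid} holds. We have $\Psi(y)=\sum_k\beta_k\sqrt2\sin(\pi ky)$ with $\beta_k=\theta_k/(\pi k)$, and this series converges absolutely. On the grid with weights $1/K$, the functions $\sqrt2\sin(\pi ky)$ for $1\le k<K$ are orthonormal. There, the frequency $2mK\pm k$ coincides with the frequency $k$ up to sign, and multiples of $K$ vanish. Hence
\[
\sum_{k<K}(\beta_k+\epsilon_k)^2\le Cn^{-1}\log d,\qquad\text{where}\quad\epsilon_k=\sum_{m\ge1}(\beta_{2mK+k}-\beta_{2mK-k}).
\]
By the Cauchy--Schwarz inequality, $\sum_{k<K}\epsilon_k^2\le CK^{-2}\sum_{k>K}\theta_k^2\le CK^{-2s-2}$. Consequently,
\[
\|\psi\|^2\le\pi^2K^2\sum_{k<K}\beta_k^2+QK^{-2s}\le C\Big(\frac{K^2\log d}n+K^{-2s}\Big)\le C\Big(\frac{\log d}n\Big)^{\frac s{s+1}} .
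\]
Lemma~\ref{l:select} gives the required bound in this case too.
\end{proof}

\end{document}
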